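\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pin}{p_{\rm inv}}

\title{Turning one tree into another -- how far a non-linear distance correction can mislead neighbor-joining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When sequence dissimilarities are corrected under the wrong model, they converge to a function $h$ of the true evolutionary distances. \citet{MSH} proved that, if $h$ is analytic, increasing and non-linear, then neighbor-joining (NJ) is inconsistent on some tree with four taxa. We show that the true tree can be any binary tree on four or more taxa, and that the incorrect tree can largely be prescribed. If $h$ is continuous, strictly increasing and non-linear, with $h(0)=0$, then suitable branch lengths make NJ return any chosen caterpillar, including one with no correct non-trivial split. If $h''$ is positive at a single point, NJ can be made to return \emph{any} binary tree. If $h''$ is negative at a single point, NJ can be made to display any binary tree on a set of taxa drawn from distinct cherries of the true tree. The sign matters: there are pairs of large binary trees such that, whenever $h$ is twice continuously differentiable with $h'(0)>0>h''(0)$, NJ never returns the second tree from sufficiently short branches on the first. As an application, treating gaps as missing data under the paired invariants model can turn any binary tree into any other, provided that long branches are allowed.
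\end{abstract}

\section{Keywords}
phylogenetics, neighbor-joining, model mis-specification, inconsistency, long branch attraction, long branch repulsion

\section{Introduction}
Neighbor-joining (NJ) recovers a binary tree from distances that are proportional to its path lengths \citep{SN,SK}. A mis-specified correction usually destroys this proportionality. \citet{SIR} showed that concave transformations of the path lengths cause long branch attraction, and that convex ones cause long branch repulsion. \citet[Theorem 1]{MSH} obtained a dichotomy for analytic models: either the transformation is linear, or there is a four-taxon tree on which NJ strictly prefers one incorrect topology. In the other direction, \citet{DGMY} gave conditions for consistency when the transformation is close to affine.

These results do not say which incorrect trees can appear when there are many taxa. For the equal input model with an incorrect gamma shape parameter, \citet{Steel} showed that every binary tree has branch lengths whose corrected distances fit another tree exactly. That tree is one nearest-neighbor interchange away, and Steel asked whether it could be arbitrary. We study the corresponding question for the output of NJ, without requiring an exact fit.

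Theorem~\ref{main} in Appendix A strengthens the dichotomy of \citet{MSH} in three ways. It removes analyticity, it applies to every binary tree, and it shows that every non-trivial split of the estimate can be wrong. If the transformation has positive second derivative somewhere, the estimate can be any tree at all. Theorem~\ref{limit} in Appendix B shows that this last conclusion fails on short trees when the second derivative at zero is negative.

\section{Model}
Suppose that the $p$-distance between two taxa at path length $t$ converges in probability to $g(t)$, and that it is corrected by a continuous function $f^{-1}$. The corrected distance then converges to $h(t)=f^{-1}(g(t))$. We consider $h$ on an interval $[0,\rho)$, where $0<\rho\le\infty$.

All trees are unrooted, binary and leaf-labelled. Branch lengths are strictly positive, and the path lengths $t_{xy}$ between taxa are less than $\rho$. A \emph{cherry} is a pair of leaves with a common neighbor. A \emph{caterpillar} is a tree whose internal vertices form a path, called its spine. A tree \emph{displays} a tree $T'$ if its restriction to the taxa of $T'$ is $T'$.

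We say that \emph{$h$ turns $T$ into $T'$} if there is a non-empty open set of branch lengths on $T$ for which NJ, applied to the distances $h(t_{xy})$, returns $T'$ however ties are broken. In our constructions the output is also unchanged by small errors in the distances. The estimate from sequence data is therefore $T'$ with probability tending to one.

\subsection{Three ways to mislead neighbor-joining}
Each construction starts from a tree with very short internal branches. The non-linearity of $h$ then converts differences between pendant branch lengths into a signal that outweighs the true one.

The first construction works for any continuous, strictly increasing, non-linear $h$ with $h(0)=0$. One taxon carries all of the signal, and it collects the others in an order of our choosing. This resembles the rogue taxon of \citet[Lemma 3.3]{CM}, who forced the balanced minimum evolution tree to be any caterpillar by choosing the distances to one extra taxon freely. Here all distances must come from a tree through the given function $h$.

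The second construction needs a point $t_0$ with $h''(t_0)>0$. When all path lengths are near $t_0$, NJ joins the longest branch to the shortest, and the new node behaves like a branch of average length. Running this rule backwards produces any tree.

When $h''(t_0)<0$, the two longest branches attract each other, and the node that they form is again long. The third construction attaches to this node a short-branched sister of one of its members, which restores it to any desired length. In particular, if each taxon of a tree is given one sister, the inferred relationships among the original taxa can be arbitrary.

\subsection{Rates across sites}
If Jukes-Cantor data with equal rates are corrected using gamma rates with shape $\alpha$, then $h(t)=\frac{3\alpha}{4}(e^{4t/(3\alpha)}-1)$. Here $h''>0$, so $h$ turns any tree into any other, even with arbitrarily short branches. If gamma rates are present but ignored, then $h(t)=\frac{3\alpha}{4}\ln(1+\frac{4t}{3\alpha})$. In this case parts (a) and (c) of Theorem~\ref{main} apply, as does Theorem~\ref{limit}.

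\subsection{Gaps treated as missing data}
In the paired invariants model of \citet{MSH}, a proportion $\pin\in(0,1)$ of sites undergo neither substitutions nor indels, and the other sites are deleted at rate $\theta>0$. When gaps are treated as missing data, their Eqn.~(7) gives
\[
h(t)=-\frac1\kappa\ln\left(1-\frac{1-e^{-\kappa t}}{1-\pin+\pin e^{\theta t}}\right),\qquad \kappa=\frac{4}{3(1-\pin)}.
\]
This function is smooth and positive on $(0,\infty)$, and it tends to zero as $t\to\infty$. It cannot be concave, so $h''(t_0)>0$ for some $t_0$. Theorem~\ref{main}(b), which does not need monotonicity, shows that $h$ turns any tree into any other.

Near zero we have $h'(0)=1$ and $h''(0)=-2\pin\theta$. On sufficiently short trees, therefore, every caterpillar can still be obtained, but some pairs of true and estimated trees cannot occur.

\section*{Conclusions}
A continuous, strictly increasing, non-linear transformation with $h(0)=0$ can make NJ miss every internal branch of any binary tree. It can simultaneously make more than two thirds of the quartets wrong. This fraction is asymptotically the largest possible, since two binary trees on $n$ taxa differ on at most $(\frac23+o(1))\binom n4$ quartets \citep{Pachter}.

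Our two theorems also separate repulsion from attraction. Suppose that $h$ is twice continuously differentiable near zero, with $h(0)=0$, $h'(0)>0$ and $h''(0)\ne0$. Then $h$ turns every tree into every other tree on the same taxa using arbitrarily short branches if and only if $h''(0)>0$.

These are existence results, and the open sets of branch lengths may be very small. We have not determined all the pairs of trees that a concave $h$ permits, nor whether the restriction to short trees can be removed from Theorem~\ref{limit} when $h$ is concave everywhere.

\section*{Appendix A}
\begin{theorem}\label{main}
Let $h$ be continuous and strictly increasing on $[0,\rho)$, with $h(0)=0$, and let $T$ be any binary tree on a set $X$ of $n\ge4$ taxa. If $h$ is linear, NJ returns $T$ from the transformed distances for all branch lengths. Otherwise the following statements hold.
\begin{itemize}
\item[(a)] $h$ turns $T$ into every caterpillar on $X$. One of these caterpillars shares no non-trivial split with $T$ and differs from $T$ on more than $\frac23\binom n4$ quartets.
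\item[(b)] If $h''(t_0)$ exists and is positive for some $t_0\in(0,\rho)$, then $h$ turns $T$ into every binary tree on $X$.
\item[(c)] Suppose that $h''(t_0)$ exists and is non-zero for some $t_0\in(0,\rho)$. Let $Y$ consist of one taxon from each of four or more distinct cherries of $T$, and let $T'$ be any binary tree on $Y$. Then the NJ tree displays $T'$ for a non-empty open set of branch lengths on $T$.
\end{itemize}
In (b) and (c), all path lengths can be taken arbitrarily close to $t_0$. Part (b) also holds if $h$ is not monotone.
\end{theorem}

Under the hypotheses of \citet{MSH}, $h$ is analytic on $(0,\rho)$ for small $\rho$. Every non-linear $h$ covered by their theorem therefore satisfies the hypotheses of both (a) and (c).

We use four lemmas. The first restates known properties of NJ \citep[see, for example,][]{EHPY,LR}, and the other three supply the constructions.

For a symmetric array $G$ on $m$ nodes, put
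\[
R_x=\sum_{z\ne x}G_{xz},\qquad F(x,y)=(m-2)G_{xy}-R_x-R_y.
\]
By \emph{NJ on $G$} we mean the following procedure. While $m\ge4$, choose a pair $\{x,y\}$ that maximizes $F$, and replace it by a node $u$ with $G_{uz}=\frac12(G_{xz}+G_{yz})$. When $m=4$, complementary pairs have equal $F$ and give the same tree, so we count them as one choice. A \emph{shift} adds $c_x+c_y$ to each entry $G_{xy}$, for some numbers $c_x$.

\begin{lemma}\label{nj}
If $G$ is a shift of a negative multiple of a distance matrix $D$, then NJ on $G$ makes the same choices as the usual NJ algorithm on $D$. If the first $s$ choices on $G$ are unique, they are also made on every array sufficiently close to $G$. For distinct nodes,
\begin{equation}\label{exchange}
F(x,y)-F(x',y)=\sum_{z\ne x,x',y}\left(G_{xy}-G_{x'y}-G_{xz}+G_{x'z}\right).
\end{equation}
\end{lemma}

{\em Proof of Lemma~\ref{nj}.}
The usual algorithm minimizes $F$ computed from $D$, and sets $D_{uz}=\frac12(D_{xz}+D_{yz}-D_{xy})$. This update differs from averaging by a shift. A shift changes every value of $F$ by the same amount, $-2\sum_zc_z$, and averaging carries shifts to shifts. This proves the first claim. A sequence of unique choices is described by finitely many strict linear inequalities, which proves the second. Eqn.~(\ref{exchange}) follows by expanding $F$. \hfill$\Box$

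\begin{lemma}\label{row}
On the taxa $1,\dots,n$, let $G_{1k}=-k$ for $k\ge2$, and let all other entries be zero. Then NJ on $G$ makes unique choices and returns the caterpillar with leaf order $1,\dots,n$.
\end{lemma}

{\em Proof of Lemma~\ref{row}.}
Suppose that all entries vanish outside the row of a node $u$, and that the entries in this row are distinct. Shift them to numbers $r_z$ with sum zero. Then $F(u,z)=(m-3)r_z$. For $z,z'\ne u$, the value $F(z,z')=-r_z-r_{z'}$ is the sum of the other $m-3$ numbers. So the unique choice joins $u$ to the node with the largest entry. In the unshifted array, this join halves the remaining entries of the row. The claim follows by induction. \hfill$\Box$

\begin{lemma}\label{convex}
For every tree $T'$ on $X$ there are numbers $b_x$ such that NJ on $G_{xy}=-b_xb_y$ makes unique choices and returns $T'$.
\end{lemma}

{\em Proof of Lemma~\ref{convex}.}
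First suppose that $b_x>b_z>b_y$ for all $z\ne x,y$. By (\ref{exchange}),
\[
F(x,y)-F(z,y)=(b_x-b_z)\sum_{k\ne x,y,z}(b_k-b_y)>0,
\]
and similarly $F(x,y)>F(x,z)$. For a pair $\{z,z'\}$ disjoint from $\{x,y\}$, expanding $F$ gives
\[
F(x,y)-F(z,z')=\sum_{k\ne x,y,z,z'}\left[(b_x-b_k)(b_k-b_y)-(b_z-b_k)(b_k-b_{z'})\right].
\]
The first product is positive. The second is positive only if $b_k$ lies between $b_z$ and $b_{z'}$, and then it is smaller than the first. Hence $\{x,y\}$ is the unique choice. The reduced array has the same form, with $b_u=\frac12(b_x+b_y)$.

Now use induction on $|X|$, the case $|X|=3$ being trivial. Replace a cherry $\{x,y\}$ of $T'$ by a leaf $u$, and choose numbers for the smaller tree. Put $b_x=b_u+L$ and $b_y=b_u-L$. For large $L$, the first step joins $x$ to $y$ and leaves the array for the smaller tree. \hfill$\Box$

\begin{lemma}\label{concave}
Let $Y\subset X$ with $|Y|\ge3$, and let $x\mapsto x^*$ be an injection from $Y$ to $X\setminus Y$. Consider the arrays with $G_{xx^*}=b_xb_{x^*}+w_x$ for $x\in Y$, where $w_x\ge0$, and with $G_{xy}=b_xb_y$ for all other pairs. For every tree $T'$ on $Y$ there is such an array on which the first $2(|Y|-3)$ choices of NJ are unique and force the output to display $T'$.
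\end{lemma}

{\em Proof of Lemma~\ref{concave}.}
We use induction on $|Y|$, the case $|Y|=3$ being trivial. Let $\{x,y\}$ be a cherry of $T'$, and replace it by a leaf $u$. In $X$, replace $x,y,x^*$ by $u$, and set $u^*=y^*$. Choose numbers for this smaller problem, and extend them by
\[
b_x=b_u+3L,\quad b_y=b_u+L,\quad b_{x^*}=b_u-2L,\quad w_x=\tfrac{17}2L^2,\quad w_y=4w_u.
\]
As $L\to\infty$, the array $G/L^2$ tends to an array whose only non-zero entries are $3$, $\frac52$ and $-2$, at $xy$, $xx^*$ and $yx^*$ respectively. It has $m\ge8$ nodes, and
\[
F(x,y)=3m-\tfrac{25}2>\tfrac52m-11=F(x,x^*)>0,
\]
while all other values of $F$ are at most zero. So $x$ and $y$ are joined to form a node $v$. The only non-zero entry is now $\frac14$, at $vx^*$, and $\{v,x^*\}$ is the unique next choice.

By Lemma~\ref{nj}, the same two choices are made on $G$ when $L$ is large. The resulting node averages $x,y,x^*$ with weights $\frac14,\frac14,\frac12$. Since $\frac14b_x+\frac14b_y+\frac12b_{x^*}=b_u$ and $\frac14w_y=w_u$, the reduced array is exactly that of the smaller problem. Its output displays the smaller tree, and replacing $u$ by $((x,y),x^*)$ gives a tree that displays $T'$. \hfill$\Box$

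\bigskip
{\em Proof of Theorem~\ref{main}.}
The linear case is the correctness of NJ on tree metrics \citep{SN,SK}. In the other cases we may give internal branches length zero, provided that the relevant choices of NJ are unique. By Lemma~\ref{nj} and the continuity of $h$, these choices persist for all nearby positive branch lengths on $T$.

(a) Label the taxa $1,\dots,n$ in the order of the desired caterpillar. Since $h$ is continuous and non-linear with $h(0)=0$, it is not affine on some $[t_1,t_2]\subset(0,\rho)$. A monotone function is differentiable almost everywhere, so $h'(2\alpha)$ exists for some $\alpha\in(0,t_1/2)$. The function $\phi(t)=h(t)-h'(2\alpha)t$ is not constant on $[t_1,t_2]$. After shrinking this interval, we may assume that
\[
\gamma:=\frac{|\phi(t_2)-\phi(t_1)|}{t_2-t_1}>0.
\]
Divide $[t_1,t_2]$ into equal intervals of length $\epsilon$. On one of them, say $[t,t+\epsilon]$, the range of $\phi$ contains an interval $[\phi_0,\phi_0+\gamma\epsilon]$. Choose $b_2,\dots,b_n\in[0,\epsilon]$ with $\phi(t+b_k)=\phi_0+\gamma\epsilon k/n$.

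Give taxon 1 a pendant branch of length $t-\alpha$, give taxon $k\ge2$ one of length $\alpha+b_k$, and give the internal branches length zero. All path lengths are less than $\rho$ when $\epsilon$ is small. Put $c_k=\frac12h(2\alpha)+h'(2\alpha)b_k$ for $k\ge2$. For a suitable $c_1$ and distinct $k,l\ge2$,
\[
h(t_{kl})=c_k+c_l+o(\epsilon),\qquad h(t_{1k})=c_1+c_k+\gamma\epsilon k/n.
\]
After a shift and multiplication by $-n/(\gamma\epsilon)$, these distances converge to the array of Lemma~\ref{row} as $\epsilon\to0$. So NJ returns the desired caterpillar for small $\epsilon$.

For the second claim we adapt the random relabelling argument of \citet{BD}. Put the two members of a cherry of $T$ at opposite ends of a caterpillar, and order the other taxa uniformly at random. Every non-trivial split of the caterpillar separates these two taxa, and no non-trivial split of $T$ does. A quartet containing both is always resolved incorrectly, and any other quartet is resolved incorrectly with probability $\frac23$. Some ordering therefore has more than $\frac23\binom n4$ incorrect quartets.

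(b) Take the numbers $b_x$ from Lemma~\ref{convex}. Give taxon $x$ a pendant branch of length $t_0/2+\epsilon b_x$, and give the internal branches length zero. Taylor's formula gives
\begin{equation}\label{taylor}
h(t_{xy})=c_x+c_y+\epsilon^2h''(t_0)b_xb_y+o(\epsilon^2),
\end{equation}
where $c_x=\frac12h(t_0)+\epsilon h'(t_0)b_x+\frac12\epsilon^2h''(t_0)b_x^2$. After a shift and division by $-\epsilon^2h''(t_0)$, the distances converge to the array of Lemma~\ref{convex}. Monotonicity has not been used.

(c) If $h''(t_0)>0$, apply (b) to any tree on $X$ that displays $T'$. Suppose that $h''(t_0)<0$. Then $h'(t_0)>0$, since $h$ is increasing and so has no local maximum at $t_0$. For $x\in Y$ let $x^*$ be the other member of its cherry, and take the numbers $b_x$ and $w_x$ from Lemma~\ref{concave}.

Assign branch lengths from the $b_x$ as in (b). Then give the internal branch next to each cherry $\{x,x^*\}$ the length $\epsilon^2w_x|h''(t_0)|/(2h'(t_0))$, and shorten the two pendant branches of the cherry by the same amount. This changes only the path length $t_{xx^*}$, and it subtracts $\epsilon^2|h''(t_0)|w_x+o(\epsilon^2)$ from (\ref{taylor}) for that pair. After a shift and division by $-\epsilon^2|h''(t_0)|$, the distances converge to the array of Lemma~\ref{concave}.

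In both (b) and (c), the path lengths tend to $t_0$ as $\epsilon\to0$. \hfill$\Box$

\section*{Appendix B}
\begin{theorem}\label{limit}
There is an absolute constant $n_0$ such that, for every $n\ge n_0$, there are binary trees $T$ and $T'$ on $n$ taxa with the following property. If $h$ is twice continuously differentiable on $[0,\rho)$ and $h'(0)>0>h''(0)$, then there is $\delta=\delta(h,n)>0$ such that NJ does not return $T'$ from the transformed distances of $T$ when all path lengths are less than $\delta$. This holds however ties are broken.
\end{theorem}

Let $T$ be the caterpillar with leaf order $1,\dots,n$. Call $1,2,3,n-2,n-1,n$ the \emph{end taxa}, and put $B=\{8,\dots,n-7\}$. The remaining eight taxa form the four \emph{marked pairs} $\{s,n-10+s\}$, for $4\le s\le7$. To build $T'$, form two rooted trees of shape $((\cdot,\cdot),(\cdot,\cdot))$ whose cherries are the marked pairs. Connect their roots by a path, and attach the other taxa one at a time along this path.

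Assume throughout this appendix that $n$ is large and that NJ returns $T'$. Its first two steps must join marked pairs. Its third step must join either another marked pair or the two nodes just formed. We use four lemmas to exclude both possibilities. The first holds for any input to NJ, and the others are estimates for $T$.

For disjoint pairs $v=\{x,y\}$ and $w=\{k,l\}$, let $G_{vw}$ be the mean of the four entries between them, and put
\[
\omega(v,w)=G_{xy}+G_{kl}-2G_{vw}.
\]
This quantity is unchanged by shifts. We use the same letter for a pair and for the node formed by joining it.

\begin{lemma}\label{three}
Suppose that the first three steps of NJ on an array $G$ with $n\ge6$ taxa join disjoint pairs of taxa $u=\{i,j\}$, $v=\{x,y\}$ and $w=\{k,l\}$, in this order. Then
\[
(n-4)\,\omega(u,w)\ge\omega(v,w)\ge\tfrac13\left(G_{xy}+G_{kl}-G_{xl}-G_{yk}\right).
\]
\end{lemma}

{\em Proof of Lemma~\ref{three}.}
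A shift adds $(m-2)c_z+\sum_{z'}c_{z'}$ to $R_z$, so at any step we can make all row sums zero. The chosen pair then has the largest entry.

Do this at step 1, so that $G_{ij}\ge G_{xy}$. At step 2 we have $R_z=-G_{uz}$ for $z\ne u$, and $F(x,y)\ge F(k,l)$ reads
\[
(n-3)(G_{xy}-G_{kl})\ge2G_{uw}-2G_{uv}.
\]
At step 3 we have $R_z=-G_{uz}-G_{vz}$ for $z\ne u,v$, and $R_u=-G_{ij}-G_{uv}$. The inequality $2F(k,l)\ge F(u,k)+F(u,l)$ reads
\[
2(n-4)(G_{kl}-G_{uw})\ge2\left(G_{ij}+G_{uv}-G_{uw}-G_{vw}\right).
\]
Adding these gives
\[
(n-4)(G_{xy}+G_{kl}-2G_{uw})\ge2G_{ij}-G_{xy}+G_{kl}-2G_{vw}.
\]
The first claim follows because $G_{ij}\ge G_{xy}$.

For the second claim, make the row sums zero at step 2, so that $G_{xy}$ is the largest entry. At step 3 we then have $R_z=-G_{vz}$ for $z\ne v$, and $R_v=-G_{xy}$. The inequality $2F(k,l)\ge F(v,k)+F(v,l)$ gives
\[
(n-4)(G_{kl}-G_{vw})\ge G_{xy}-G_{vw}\ge0.
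\]
Hence $\omega(v,w)\ge G_{xy}-G_{kl}$. Since $G_{xk},G_{yl}\le G_{xy}$, we also have $2\omega(v,w)\ge2G_{kl}-G_{xl}-G_{yk}$. Add these two inequalities. \hfill$\Box$

\bigskip
We now fix notation for the estimates. All constants implied by $O(\cdot)$ are absolute. Put $\eta=n^{-4}$, and write $A\simeq A'$ for $A=A'(1+O(\eta))$. Rescale $h$ so that $h''(0)=-1$. Choose $\delta<\min\{\rho/2,\eta h'(0)\}$ so that both $h'/h'(0)$ and $-h''$ lie within $\eta$ of 1 on $[0,2\delta]$, and suppose that all path lengths are less than $\delta$.

Let $\pi_x$ be the signed position at which taxon $x$ attaches to the spine of $T$. Choose the origin $o$ on the spine so that $\sum_{x\in B}\pi_x=0$. The taxa $1,\dots,7$ then lie strictly on one side of $o$, and $n-6,\dots,n$ lie strictly on the other. Let $a_x$ be the distance from $o$ to $x$, let $\bar a$ be its mean over $B$, and put $b_x=a_x-\bar a$. Let $s_{xy}=\min\{|\pi_x|,|\pi_y|\}$ if $x$ and $y$ are on the same side of $o$, and $s_{xy}=0$ otherwise. Then $t_{xy}=a_x+a_y-2s_{xy}$.

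By Lemma~\ref{nj} we may run NJ on $G=P+e$, where
\begin{align*}
P_{xy}&=h(a_x+\bar a)+h(a_y+\bar a)-h(2\bar a)-h(a_x+a_y),\\
e_{xy}&=h(a_x+a_y)-h(a_x+a_y-2s_{xy}).
\end{align*}
Put $E_{xy}=2h'(0)s_{xy}$. Integrating $h'$ and $h''$ gives
\begin{gather}
P_{xy}\simeq b_xb_y,\qquad e_{xy}\simeq E_{xy},\label{entries}\\
P_{xy}-P_{x'y}-P_{xz}+P_{x'z}\simeq(b_x-b_{x'})(b_y-b_z).\label{rectangle}
\end{gather}
By the choice of $o$, there is a number $C\ge0$ such that
\begin{equation}\label{balance}
\sum_{z\in B\setminus\{x\}}E_{xz}\le C\quad\mbox{for all $x$, with equality if $x\notin B$}.
\end{equation}

Extend $b$, $P$, $e$ and $E$ to joined nodes by averaging. Call the nodes outside $B$ \emph{outer}; there are at most 14 of them. Call a pair of nodes \emph{ordinary} unless it is $\{1,2\}$ or $\{n-1,n\}$. Every ordinary pair has $E_{xy}\le W$, where $W=2h'(0)\max\{|\pi_3|,|\pi_{n-2}|\}$. In particular, $C\le nW$.

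The first relation in (\ref{entries}) extends to a joined node $u=\{i,j\}$ provided that $|b_i|+|b_j|=O(|b_u|)$. We prove the next two lemmas for steps 1, 2 and 3 in turn, and Lemma~\ref{extreme} supplies this condition for the following steps.

\begin{lemma}\label{scale}
Suppose that $\{x,y\}$ is chosen at one of the first three steps, when there are $m$ nodes. Define $\sigma$ and $\tau$ by
\[
F(x,y)=(m-4)\sigma-2C,\qquad(m-4)\tau=\sum_{z\ne x,y}b_z.
\]
Then $\sigma>0$, and $W$ and all entries of $G$ are at most $(1+O(1/n))\sigma$. For ordinary pairs,
\begin{equation}\label{approx}
|b_zb_{z'}|=O(n^2\sigma),\qquad G_{zz'}=b_zb_{z'}+E_{zz'}+O(\sigma/n^2).
\end{equation}
Moreover,
\begin{equation}\label{chosen}
\left(1-O(n^{-2})\right)\sigma\le b_xb_y-\tau(b_x+b_y)+E_{xy}.
\end{equation}
\end{lemma}

{\em Proof of Lemma~\ref{scale}.}
Let $\Gamma$ be the largest entry of $G$ at this step. Among the three end taxa on either side, two have $b_zb_{z'}\ge0$. So (\ref{entries}) gives $\Gamma\ge(1-O(\eta))W>0$.

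For any node $z$, the sum of $b_zb_{z'}$ over $z'\in B\setminus\{z\}$ is $0$ or $-b_z^2$. Each positive term is $O(\Gamma)$, because $e\ge0$. The corresponding sum of $P_{zz'}$ is therefore at most $O(\eta n\Gamma)$. By (\ref{balance}), the corresponding sum of $e_{zz'}$ is at most $C+O(\eta n\Gamma)$. The outer nodes contribute at most $14\Gamma$ to $R_z$, so $R_z\le C+O(\Gamma)$. The pair attaining $\Gamma$ thus has $F\ge(m-O(1))\Gamma-2C$. Hence $\Gamma\le(1+O(1/n))\sigma$.

The mean of $F$ over all pairs is $-m$ times the mean of $G$. So the mean of $G$ is at least $-\sigma$. As every entry is at most $2\sigma$, every entry has absolute value $O(n^2\sigma)$. Together with (\ref{entries}), this proves (\ref{approx}).

Finally, $x$ and $y$ are outer nodes, and all pairs containing either of them are ordinary. Substituting (\ref{approx}) and (\ref{balance}) into
\[
F(x,y)=(m-4)G_{xy}-\sum_{z\ne x,y}(G_{xz}+G_{yz})
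\]
gives (\ref{chosen}). \hfill$\Box$

\medskip
Since $b$ sums to zero over $B$, the sum defining $\tau$ may be restricted to outer nodes.

\begin{lemma}\label{extreme}
Suppose that the pair chosen in Lemma~\ref{scale} is a marked pair $w=\{x,y\}$. Then $b_w\ne0$ and $|b_x|+|b_y|=O(|b_w|)$. If $b_w>0$, then:
\begin{itemize}
\item[(i)] $\sigma/2+b_z^2\le2b_w(b_z-\tau)$ for $z\in\{x,y\}$;
\item[(ii)] $b_z\le\min\{b_x,b_y\}+O(b_w/n)$ for every outer node $z\notin\{x,y,1,2,n-1,n\}$;
\item[(iii)] $\sum_{z\in S}b_z\le24b_w$ for every set $S$ of outer nodes that contains all end taxa and excludes $x$ and $y$.
\end{itemize}
If $b_w<0$, the same statements hold for $-b$ and $-\tau$.
\end{lemma}

{\em Proof of Lemma~\ref{extreme}.}
Here $E_{xy}=0$, so the right side of (\ref{chosen}) equals $2b_w(b_z-\tau)-b_z^2$ for either $z\in\{x,y\}$. This proves (i) and shows that $b_w\ne0$. All our estimates are unchanged when $b$ is replaced by $-b$, so assume that $b_w>0$. Label the pair so that $b_x\le b_y$.

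If $b_x<0$, then (i) gives $\tau<0$, and some outer node $z\ne x,y$ has $b_z\le(m-4)\tau/12$. From $P_{xz}\le G_{xz}\le2\sigma$ we get $n|b_x\tau|=O(\sigma)$. Also, (\ref{chosen}) gives $\sigma\le4|\tau|b_w$. So $|b_x|=O(b_w/n)$. Thus $|b_x|+|b_y|=O(b_w)$, whatever the sign of $b_x$.

Let $z$ be as in (ii), with $b_z>b_x$. Expand $F(z,y)-F(x,y)\le0$ using (\ref{exchange}) and (\ref{approx}). The sums of $E$ over $B$ cancel by (\ref{balance}). We have $E_{zy}\ge0=E_{xy}$, and the other terms in $E$ total $O(\sigma)$. Therefore
\begin{equation}\label{swap}
(b_z-b_x)\left[(m-4)(b_y-\tau)+b_y+b_z\right]\le O(\sigma).
\end{equation}
Now $b_y+b_z>0$, and $\sigma\le4b_w(b_y-\tau)$ by (i). This proves (ii). In particular, every node in (ii) has $b_z\le2b_w$.

Since $|S|\le12$, part (iii) will follow if $b_z+b_{z'}\le4b_w$ when $\{z,z'\}$ is $\{1,2\}$ or $\{n-1,n\}$. Suppose otherwise, with $b_z\ge b_{z'}$. Then $b_z>2b_w$ and $|b_{z'}|\le b_z$, so
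\[
G_{zz'}\le2\sigma\le b_zb_{z'}+b_z^2+2\sigma.
\]
This is the only pair in the expansion that is not ordinary. Hence (\ref{swap}) holds with $b_z^2$ added to its right side. Since $(b_z-b_x)(b_y+b_z)\ge b_z^2-b_y^2$, we obtain
\[
(m-4)(b_y-\tau)(b_z-b_x)\le b_y^2+O(\sigma)=O\left(b_w(b_y-\tau)\right),
\]
using (i). Thus $b_z\le b_x+O(b_w/n)<2b_w$, a contradiction. \hfill$\Box$

\begin{lemma}\label{samesign}
Suppose that marked pairs $u=\{i,j\}$ and $w=\{k,l\}$ are joined in this order within the first three steps, and that $b_u$ and $b_w$ have the same sign. Then each of $b_i,b_j,b_k,b_l$ equals $b_w(1+O(1/n))$, and $\omega(u,w)\le O(b_w^2/n^2)$. Moreover, the two steps are not consecutive.
\end{lemma}

{\em Proof of Lemma~\ref{samesign}.}
By symmetry, assume that $b_u,b_w>0$. Applying Lemma~\ref{extreme}(ii) at the two steps gives
\[
\max\{b_k,b_l\}\le\min\{b_i,b_j\}+O(b_u/n),\qquad b_u\le\min\{b_k,b_l\}+O(b_w/n).
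\]
This proves the first claim.

By the choice of the marked pairs, we can label the four taxa as follows: $i$ and $k$ are on one side of $o$, with $|\pi_k|<|\pi_i|$, while $j$ and $l$ are on the other, with $|\pi_j|<|\pi_l|$. Put
\[
p=b_i-b_k,\qquad q=b_j-b_k,\qquad r=b_j-b_l.
\]
Since $e$ is non-negative and vanishes between opposite sides, (\ref{rectangle}) gives
\begin{equation}\label{omegas}
\begin{aligned}
\omega_1&:=G_{ij}+G_{kl}-G_{il}-G_{jk}\simeq pr,\\
\omega_2&:=G_{ij}+G_{kl}-G_{ik}-G_{jl}\le(1+O(\eta))\,|b_i-b_l|\,|q|.
\end{aligned}
\end{equation}
As $\omega(u,w)=\frac12(\omega_1+\omega_2)$, this proves the second claim.

Suppose now that the steps are consecutive. Let $m$, $\sigma$ and $\tau$ refer to the step that joins $w$. Let $Z$ be the set of nodes at that step other than $u,k,l$, and put $M=|Z|=m-3$. For distinct $x,x',y\in\{i,j,k,l\}$, define
\[
A(x,x';y)=\sum_{z\in Z}\left(G_{xy}-G_{x'y}-G_{xz}+G_{x'z}\right).
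\]
At the earlier step, $\{i,j\}$ is chosen over $\{k,j\}$, $\{k,i\}$ and $\{l,j\}$. By (\ref{exchange}),
\begin{equation}\label{earlier}
A(k,i;j)\le\omega_1,\qquad A(k,j;i)\le\omega_2,\qquad A(l,i;j)\le\omega_2.
\end{equation}
At the later step, $\{k,l\}$ is chosen over $\{u,l\}$ and $\{u,k\}$. Hence
\begin{equation}\label{later}
\begin{aligned}
A(j,k;l)&\le A(k,i;l)=A(k,i;j)+M\omega_1\le(M+1)\omega_1,\\
A(j,l;k)&\le A(l,i;k)=A(l,i;j)+M\omega_2\le(M+1)\omega_2.
\end{aligned}
\end{equation}

Put $\lambda=b_w-\tau$. Averaging Lemma~\ref{extreme}(i) over $k$ and $l$ gives $b_w\le2\lambda$ and $\sigma\le4b_w\lambda$. We claim that, if $x\in\{j,k\}$ and $\{x',y\}$ is whichever of $u,w$ does not contain $x$, then
\begin{equation}\label{lower}
A(x,x';y)\ge(b_x-b_{x'})\,n\lambda\,(1+O(1/n)),
\end{equation}
with strict inequality when $x$ and $y$ are on the same side of $o$.

Consider first the contribution of $P$ to $A(x,x';y)$. We have
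\[
\sum_{z\in Z}(b_y-b_z)=(m-4)(b_y-\tau)+b_y+b_u=n\lambda(1+O(1/n)).
\]
Applying (\ref{approx}) to $\{z,k\}$ gives $|b_z|=O(n^2\lambda)$ for $z\in Z$. By Lemma~\ref{extreme}, the same bound holds for the two taxa of a joined node in $Z$. The errors in (\ref{rectangle}) therefore total $O(\eta n^3\lambda)|b_x-b_{x'}|$. So the contribution of $P$ has the form of the right side of (\ref{lower}).

Since $e_{x'y}=0$, the contribution of $e$ is $Me_{xy}-\sum_{z\in Z}(e_{xz}-e_{x'z})$. There are two cases.
\begin{itemize}
\item If $x$ and $y$ are on the same side, then $|\pi_x|<|\pi_y|$. So $E_{xy}>0$ and $E_{xz}\le E_{xy}$ for all $z$. Also, $e_{xz}=0$ for the three end taxa on the other side. The contribution is at least $Me_{xy}-(M-3)(1+O(\eta))e_{xy}>0$.
\item If $x$ and $x'$ are on the same side, then $s_{xz}\le s_{x'z}$ for every other taxon $z$. The expression $h(a+a_z)-h(a+a_z-2s)$ increases with $s$, and its derivative in $a$ is $O(s)$. So $e_{xz}-e_{x'z}\le O(s_{xz})|b_x-b_{x'}|$. Here $s_{xz}=O(\sigma/h'(0))=O(\eta\lambda)$, because $b_w<\delta<\eta h'(0)$. The contribution is at least $-O(\eta n\lambda)|b_x-b_{x'}|$.
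\end{itemize}
This proves (\ref{lower}).

The numbers $p$, $q$, $r$ and $b_i-b_l$ are all $O(\lambda/n)$. By (\ref{omegas}) and (\ref{lower}), the first two inequalities in (\ref{earlier}) give
\[
-p\,n\lambda(1+O(1/n))\le O(|p|\lambda/n),\qquad-q\,n\lambda(1+O(1/n))\le O(|q|\lambda/n).
\]
Hence $p,q\ge0$. In the same way, (\ref{later}) gives
\[
q\,n\lambda(1+O(1/n))<(M+1)\omega_1\simeq(M+1)pr,\qquad r\,n\lambda(1+O(1/n))\le O(q\lambda).
\]
The first inequality forces $r>0$ and $q=O(r/n)$. The second gives $r=O(q/n)$. These are incompatible for large $n$. \hfill$\Box$

\bigskip
{\em Proof of Theorem~\ref{limit}.}
Let $u$ and $v$ be the marked pairs joined at steps 1 and 2. By Lemmas~\ref{extreme} and~\ref{samesign}, $b_u$ and $b_v$ have opposite signs. By symmetry, assume that $b_u>0>b_v$.

Suppose that step 3 joins $u$ to $v$. The other ten outer nodes are taxa that were present at both earlier steps. Applying Lemma~\ref{extreme}(iii) at those steps shows that $24b_v\le(n-6)\tau\le24b_u$ at step 3. Thus $b_v<\tau<b_u$, and
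\[
b_ub_v-\tau(b_u+b_v)=(b_u-\tau)(b_v-\tau)-\tau^2<0.
\]
Two of the four terms averaged in $E_{uv}$ vanish, so $E_{uv}\le W/2\le(\frac12+O(1/n))\sigma$. This contradicts (\ref{chosen}).

Suppose instead that step 3 joins a marked pair $w=\{k,l\}$. Lemma~\ref{samesign}, applied to $v$ and $w$, gives $b_w>0$. Applied to $u$ and $w$, it shows that $b_k$ and $b_l$ equal $b_w(1+O(1/n))$, and that $\omega(u,w)\le O(b_w^2/n^2)$.

Write $v=\{x,y\}$, with $x$ on the same side as $k$, and let $\tau_2$ be the value of $\tau$ at step 2. Lemma~\ref{extreme}(i) at step 2 gives $b_x,b_y<\tau_2$. Let $S$ be the set of outer nodes at step 3 other than $k$, $l$ and $v$. Lemma~\ref{extreme}(iii) at step 3 gives
\[
(n-5)\tau_2=b_k+b_l+\sum_{z\in S}b_z\le26b_w.
\]
So $b_k-b_x$ and $b_l-b_y$ are both at least $b_w(1-O(1/n))$. By (\ref{rectangle}),
\[
G_{xy}+G_{kl}-G_{xl}-G_{yk}\simeq(b_k-b_x)(b_l-b_y),
\]
and the left side is therefore at least $b_w^2/2$. Lemma~\ref{three} now yields
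\[
b_w^2/6\le(n-4)\,\omega(u,w)\le O(b_w^2/n),
\]
which is false for large $n$. All implied constants were absolute, so $n_0$ does not depend on $h$. \hfill$\Box$

\end{document}
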